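# One Bit of Dependence: What Independent Causal Changes Force in the Anticausal Direction

Claude

*Autonomous unpublished manuscript*

## Abstract

When data come from several domains, a causal direction is often chosen so that the distribution of the cause and the conditional distribution of the effect change independently. This presupposes that the two factors of the reverse factorization change dependently. We ask how small that dependence can be. For finitely many domains, with no parametric model and with arbitrary cancellation between simultaneous changes, we obtain three results. First, the reverse factors share at least $1-4p$ bits of information, where $p$ is the largest probability of any one distribution of the cause. The constant 1 is optimal. Second, confounding below a universal threshold cannot reverse the comparison. As $p\to0$, the best threshold lies between $0.207$ and $0.5$ bit, and for binary variables it is unbounded. Third, the one-bit bound and the threshold extend to estimated modules and to arbitrary causal graphs. The proofs rest on a Pollard-type counting inequality for Bayes' rule, which we derive from the dimension of determinantal varieties.

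## 1 Introduction

Measurements of the same variables taken in different hospitals, markets or recording sessions rarely share one distribution. The differences can reveal causal directions. If $X$ causes $Y$, the modules $P(X)$ and $P(Y|X)$ describe separate processes, and one expects them to vary independently from domain to domain.

Zhang, Huang, Zhang, Schölkopf and Glymour [1, §4.1] turned this expectation into a method for the case where both modules change. They assume that the parameters of the anticausal modules $P(Y)$ and $P(X|Y)$ are dependent, and they select the direction with the smaller value of a dependence score $\Delta$. They also conjecture that the method survives a weak confounder acting on both modules.

Their assumption says nothing about how much dependence there is. If the amount could be arbitrarily close to zero, no fixed level of confounding would be safe. We therefore address three questions:

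- If the causal modules change independently, how little information can the anticausal modules share?
- How much confounding can be tolerated, uniformly over all mechanisms?
- Do the answers persist when modules are estimated, and when there are more than two variables?

The answer to the first question is essentially one bit. It does not depend on the size of the changes, the strength of the causal link, or the spaces in which $X$ and $Y$ take values.

Section 2 states the problem and discusses earlier work. Section 3 proves the counting inequality. Section 4 derives the one-bit bound and its confounded versions, and Section 5 gives the two extensions. Section 6 computes examples which show that the bound is sharp and that $\Delta$ has no such guarantee.

## 2 Problem Definition and Related Work

### 2.1 Causal and Anticausal Modules

The domain index $C$ is a random variable with finitely many values, each of positive probability. In domain $c$, the pair $(X,Y)$ has distribution $P_c$. Let $\mathcal P$ be the set of distinct $P_c$. We follow the notation of [1] and let each module be its own parameter:
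$$\theta_1=P_C(X),\qquad \theta_2=P_C(Y|X),\qquad \theta_1'=P_C(X|Y),\qquad \theta_2'=P_C(Y).$$
These are finite-valued random variables, which we also view as functions on $\mathcal P$. Modules that agree almost everywhere are identified. Put
$$I_\to=I(\theta_1;\theta_2),\qquad I_\leftarrow=I(\theta_1';\theta_2'),\qquad p=\max_r\Pr(\theta_1=r).$$
Entropies and $\log$ are in base 2, and $H_b$ is the binary entropy function.

Without confounding, $I_\to=0$. If the causal modules are independent given a confounder $g(C)$, as in [1, Fig. 3(b)], then $I_\to\le I(g;\theta_1)\le H(g)$. We use $I_\to$ to measure the strength of confounding.

### 2.2 Earlier Results

Independence of changes has been exploited with kernel measures [2], in linear systems [3], and in exchangeable data [4]. Perry et al. [5] identify graphs from sparse changes. Montagna and Locatello [6] need only two auxiliary environments when an invertible structural function stays fixed. The guarantees in this literature rest on faithfulness or genericity conditions. Mameche et al. [7] detect confounders using the mutual information between the partitions of domains induced by mechanism shifts, which is the score we study. We know of no earlier lower bound on its anticausal value that is uniform over mechanisms and allows cancellations.

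If $C$ may be continuous, there is no such bound. Dirichlet and normal-Wishart laws make the modules independent in both directions [8, 9]. From that literature we borrow the fact that the odds ratio is a function of either conditional; see Byrne and Dawid [10].

Our counting inequality has the form of Pollard's inequality for sums of integers [11]. Tao [12] proved that adding two independent copies of a high-entropy integer variable gains at least half a bit asymptotically. Rearrangement and majorization are used for the entropy of sums in [13, 14], and we use them in the same spirit. Our modules, however, are not sums and carry no natural order. We replace order by the link between optimal matchings and leading terms of minors, studied by Sturmfels and Zelevinsky [15]. For binary variables we follow Elekes's use of incidence geometry [16].

## 3 A Counting Constraint on Changing Modules

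### 3.1 Assumptions

Let $M$ be the product of the pooled marginals $\mathbb E P_C(X)$ and $\mathbb E P_C(Y)$. We assume throughout:

**(A1) Regularity.** Every $P\in\mathcal P$ has a positive density with respect to one product of $\sigma$-finite measures, and $\ln(dP/dQ)$ is $M$-integrable for all $P,Q\in\mathcal P$.

**(A2) No silent changes.** Each of the pairs $(\theta_1,\theta_1')$ and $(\theta_2,\theta_2')$ is injective on $\mathcal P$.

Thus if two domains differ only in $P(X)$, they differ in $P(Y)$, and likewise with $X$ and $Y$ exchanged. This holds whenever both conditionals act injectively on distributions in each domain. Examples are linear Gaussian models with nonzero slopes and invertible square tables. Some such condition is needed, since otherwise $X$ and $Y$ could be independent in every domain.

Assumption (A2) lets simultaneous changes cancel in any pattern. For instance, take $\theta_1,\theta_2$ independent and uniform on $\mathbb Z_3$, with $\theta_1'=\theta_1-\theta_2$ and $\theta_2'=\theta_1+\theta_2$. A change in exactly one causal module then changes both anticausal ones, as in [5], and yet $I_\leftarrow=0$. We must show that Bayes' rule cannot produce anything close to this pattern.

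Fix $P_0\in\mathcal P$ and decompose $\ell_P=\ln(dP/dP_0)$ as
$$\ell_P(x,y)=z_P+u_P(x)+v_P(y)+\lambda_P(x,y),\tag{1}$$
where $z_P=\mathbb E_M\ell_P$, $u_P=\mathbb E_M[\ell_P|X]-z_P$ and $v_P=\mathbb E_M[\ell_P|Y]-z_P$.

If $P$ and $Q$ share $\theta_2$, then $\ell_P-\ell_Q$ depends on $x$ alone. Hence $(v_P,\lambda_P)$ is a function of $\theta_2$. Similarly, $(u_P,\lambda_P)$ is a function of $\theta_1'$. Each marginal is at most a constant times the pooled one, so every $u_P$ and $v_P$ is integrable under every member of $\mathcal P$.

Let $K=\lambda_{P_C}$, which records the odds ratio. Since $K$ is a function of $\theta_2$ and also of $\theta_1'$,
$$\begin{aligned}I_\to&=H(\theta_1)+H(\theta_2|K)-H(P_C|K),\\ I_\leftarrow&\ge H(\theta_1'|K)+H(\theta_2'|K)-H(P_C|K).\end{aligned}\tag{2}$$

### 3.2 Bounding the Number of Cancellations

Let $\Lambda(a,b,k)$ be the area of
$$\{(x,y):|x|\le a/2,\ |y|\le b/2,\ |x+y|\le k/2\}.$$
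It is symmetric in its three arguments and nondecreasing in each, and
$$\Lambda(a,b,k)=\begin{cases}bk,& a\ge b+k,\\ a\min(b,k),& a\le|b-k|,\\ bk-(b+k-a)^2/4,&\text{otherwise.}\end{cases}$$
At integer arguments, $\Lambda$ is either an integer or $1/4$ less than an integer, and the second case requires $a+b+k$ to be odd. Therefore
$$\lceil\Lambda(a,b,k)\rceil\le\min\{\Lambda(a,b,k)+\tfrac14,\ \Lambda(a,b,k+1)\}.\tag{3}$$

**Lemma 1.** *Let $\alpha,\beta,\gamma$ map a finite set $\mathcal T$ into sets of sizes $a,b,k$, with $(\beta,\gamma)$ injective. Suppose there is a real function $w$ with the following property. For any $m\ge2$ distinct elements with a common value of $\alpha$ and with values $(\beta_j,\gamma_j)$, and for any permutation $\pi$ without fixed points,*
$$\sum_{j=1}^m\big[w(\beta_j,\gamma_j)-w(\beta_{\pi j},\gamma_j)\big]>0.\tag{4}$$
*Then $|\mathcal T|\le\lceil\Lambda(a,b,k)\rceil$.*

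*Proof.* Regard the elements of $\mathcal T$ as distinct cells of a $b\times k$ matrix of indeterminates. By (4) with $m=2$, cells with the same $\alpha$ lie in different rows and different columns. Deleting fixed points shows that (4) holds for every permutation other than the identity.

Order monomials first by degree, then by total $w$-weight, and then lexicographically. The product of any $m$ cells with the same $\alpha$ is then the leading monomial of the $m\times m$ minor on their rows and columns.

Fix an integer $0\le t\le\min(b,k)$, and let $\mathfrak a$ be the ideal generated by the minors of size $t+1$. We use two standard facts.

- The zero set of $\mathfrak a$, namely the complex matrices of rank at most $t$, has dimension $t(b+k-t)$ [17, Prop. 12.2].
- For a graded monomial order, the zero set of the ideal of leading monomials of $\mathfrak a$ has the same dimension, and it is a finite union of coordinate subspaces [18, Ch. 9].

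So there is a set $S$ of $t(b+k-t)$ cells such that no leading monomial of $\mathfrak a$ uses only cells of $S$. Each value of $\alpha$ therefore occupies at most $t$ cells of $S$. There are $(b-t)(k-t)$ cells outside $S$, whence
$$|\mathcal T|\le ta+(b-t)(k-t).$$
In the three cases of the formula for $\Lambda$, choose $t=0$, $t=\min(b,k)$ and $t=\lfloor(b+k-a)/2\rfloor$, respectively. ∎

**Lemma 2.** *Let $\theta'$ be either anticausal module. Suppose that on $\mathcal T\subseteq\mathcal P$ the variable $K$ is constant and $\theta_1,\theta_2,\theta'$ take at most $a,b,k$ values. Then $|\mathcal T|\le\lceil\Lambda(a,b,k)\rceil$.*

*Proof.* Take distinct $P_1,\dots,P_m\in\mathcal T$ and a permutation $\pi$ without fixed points. In (1), the $\lambda$ terms agree and the $z$ terms cancel in the sum. Hence, with KL in nats,
$$0<\sum_j\mathrm{KL}(P_j\|P_{\pi j})=\sum_j\int(u_j-u_{\pi j})\,dP_j(x)+\sum_j\int(v_j-v_{\pi j})\,dP_j(y).\tag{5}$$
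There are two cases.

- If $\theta'=\theta_2'$, take $(\alpha,\beta,\gamma)=(\theta_1,\theta_2,\theta_2')$ and $w(\beta,\gamma)=\int v_\beta\,d\gamma$. When the $P_j$ share $\theta_1$, the first sum on the right of (5) vanishes, and (5) becomes (4).
- If $\theta'=\theta_1'$, take $(\alpha,\beta,\gamma)=(\theta_2,\theta_1',\theta_1)$ and $w(\beta,\gamma)=\int u_\beta\,d\gamma$. When the $P_j$ share $\theta_2$, all the $v_j$ agree, and (5) again becomes (4).

In both cases $(\beta,\gamma)$ is injective by (A2). Apply Lemma 1 and the symmetry of $\Lambda$. ∎

We need a weighted form. For a nonnegative function $f$ on a finite set, put $n_f(s)=\#\{f>s\}$. Let $f^*$ be the function on $\mathbb R$ for which $\{f^*>s\}$ is the centred interval of length $n_f(s)$. It has the same norms as $f$. If $f$ is a mass function, then $f^*$ is a density with differential entropy $H(f)$.

Writing each function as the integral of the indicators of its superlevel sets, Lemma 2 gives, for nonnegative $g_1,g_2,g_3$,
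$$\sum_{P:\,K=\kappa}g_1(\theta_1)g_2(\theta_2)g_3(\theta')\le\int_{(0,\infty)^3}\big\lceil\Lambda\big(n_{g_1}(s_1),n_{g_2}(s_2),n_{g_3}(s_3)\big)\big\rceil\,ds.\tag{6}$$
Without the ceiling, the right side equals $\iint g_1^*(x)g_2^*(y)g_3^*(x+y)\,dx\,dy$.

## 4 A Universal Asymmetry between the Two Directions

### 4.1 Without a Confounder

**Theorem 1.** *Suppose $\theta_1$ and $\theta_2$ are independent.*

*(a) We have $I_\leftarrow\ge1-4p$. Moreover, $I_\leftarrow>0$ whenever $\theta_1$ is not constant.*

*(b) If $\theta_1$ is uniform on $a\ge2$ values, then $I_\leftarrow\ge H_b(\lfloor a/2\rfloor/a)$. This is exactly one bit for even $a$, and it exceeds $0.918$ for every $a$.*

*Proof.* Condition on $K=\kappa$. Then $\theta_1$ keeps its unconditional law $f$ and stays independent of $\theta_2$, whose conditional law we call $g$. Thus $H(P_C|K=\kappa)=H(f)+H(g)$. By (2), it suffices to bound $2H(\theta'|K=\kappa)-H(f)-H(g)$ from below for each anticausal module $\theta'$.

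We use the Schur concavity of entropy: if, for every $k$, the $k$ largest atoms of one law weigh no more than those of another, then the first law has at least as much entropy.

(a) Let $U,U'$ be independent with densities $f^*,g^*$. By (6) and (3), any $k$ values of $\theta'$ have total conditional probability at most $\Pr(|U+U'|\le(k+1)/2)$. This is the probability that
$$R=\max\{2,\lceil2|U+U'|\rceil\}$$
takes one of the $k$ values $2,\dots,k+1$. Hence $H(\theta'|K=\kappa)\ge H(R)$.

The event $R=2$ confines $U+U'$ to a set of length 2, and every other value of $R$ confines it to a set of length 1. The density of $U+U'$ is at most $p$. Its differential entropy therefore satisfies
$$h(U+U')\le H(R)+\Pr(R=2)\le H(R)+2p.$$
The entropy power inequality [19] states that $2^{2h(U+U')}\ge2^{2h(U)}+2^{2h(U')}$. With the AM–GM inequality it gives $2h(U+U')\ge H(f)+H(g)+1$. This proves $I_\leftarrow\ge1-4p$.

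Next, let $f$ have $a\ge2$ atoms and let $g$ have $b$ atoms. Exactly $ab$ distributions have $K=\kappa$. Since $\Lambda(a,b,a+b-2)=ab-1$, Lemma 2 forces each anticausal module to take at least $a+b-1$ values on them. Only $ab<(a+b-1)^2$ pairs of these values occur. Hence $I_\leftarrow\ge I(\theta_1';\theta_2'|K)>0$.

(b) Place the atoms of $g$ in decreasing order at $0,1,-1,2,-2,\dots$, and let $Z$ have the resulting law. Its superlevel sets are integer intervals centred at $0$ or $1/2$. Let $U$ now be uniform on $\{0,\dots,a-1\}$ and independent of $Z$. Let $F_k$ be the interval of $k$ integers centred at $(a-1)/2$ or $a/2$.

For a superlevel set $B$ of size $b$, count the pairs in $\{0,\dots,a-1\}\times B$ with each possible sum. The counts rise by ones to $\min(a,b)$, stay there for $|a-b|+1$ terms, and fall symmetrically. Their centre is within $1/2$ of the centre of $F_k$, so $F_k$ collects the $k$ largest counts. These total $k\min(a,b)$ for $k\le|a-b|$, then $ab-\lfloor(a+b-k)^2/4\rfloor$ up to $k=a+b$, and $ab$ thereafter. In every case the total is $\lceil\Lambda(a,b,k)\rceil$.

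By (6), any $k$ values of $\theta'$ have conditional probability at most $\Pr(U+Z\in F_k)$. Thus $H(\theta'|K=\kappa)\ge H(U+Z)$.

Put $Z_j=\lfloor(Z+j)/a\rfloor$. The residue of $U+Z$ modulo $a$ is uniform and independent of $Z$. Given this residue, $U+Z$ specifies the block containing $Z$ in a partition of $\mathbb Z$ into blocks of length $a$. Hence
$$H(U+Z)=\log a+\frac1a\sum_{j=0}^{a-1}H(Z_j).$$
Let $m=\lfloor a/2\rfloor$. The pair $(Z_j,Z_{j+m})$ confines $Z$ to an interval of either $m$ or $a-m$ integers. For each value of $Z$, these two cases occur for $m$ and $a-m$ choices of $j$, respectively. Averaging $H(Z)\le H(Z_j)+H(Z_{j+m})+H(Z|Z_j,Z_{j+m})$ over $j$ gives
$$H(Z)\le\frac2a\sum_{j=0}^{a-1}H(Z_j)+\log a-H_b(m/a).$$
Together, the last two displays give $2H(U+Z)-\log a-H(Z)\ge H_b(m/a)$. ∎

### 4.2 With a Confounder

We now allow any joint law of the causal modules. Define
$$A_\epsilon=2^{-\epsilon}\,\frac{(1-2\epsilon)^{1/2-\epsilon}}{(1-\epsilon)^{1-\epsilon}},\qquad \tau(p)=-\log\Big(\frac{\sqrt3}{2}+\frac{p^{2/3}}4\Big).$$

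**Theorem 2.** *For every $0<\epsilon<1/2$,*
$$(1-\epsilon)I_\to+\epsilon I_\leftarrow\ge-\log\big(A_\epsilon+\tfrac14p^{1-\epsilon}\big).$$
*In particular, $2I_\to+I_\leftarrow\ge3\tau(p)$. So if $I_\to<\tau(p)$, then $I_\leftarrow>\tau(p)$, and the direction with the smaller mutual information is the causal one.*

*Proof.* Put $(c_1,c_2,c_3)=(1-\epsilon,1-\epsilon,2\epsilon)$. For numbers $c_i\in(0,1)$ with sum 2, the sharp Young inequality [20] states that
$$\iint\phi_1(x)\phi_2(y)\phi_3(x+y)\,dx\,dy\le\prod_{i=1}^3\Big(\frac{(1-c_i)^{1-c_i}}{c_i^{c_i}}\Big)^{1/2}\|\phi_i\|_{1/c_i}.$$
For our exponents the constant is $A_\epsilon$.

Fix $\kappa$ and an anticausal module $\theta'$. Let $f_1$ be the *unconditional* mass function of $\theta_1$. Let $f_2,f_3$ be the mass functions of $\theta_2,\theta'$ given $K=\kappa$. Apply (6) to $g_i=f_i^{c_i}$. By (3), removing the ceiling costs at most $\frac14\prod_i\max g_i\le\frac14p^{1-\epsilon}$. Since $\|g_i^*\|_{1/c_i}=1$,
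$$\sum_{P:\,K=\kappa}f_1(\theta_1)^{c_1}f_2(\theta_2)^{c_2}f_3(\theta')^{c_3}\le B:=A_\epsilon+\tfrac14p^{1-\epsilon}.$$
Divided by $B$, the summands form a subprobability. Apply Gibbs' inequality to the conditional law of $P_C$ and average over $\kappa$:
$$H(P_C|K)\le(1-\epsilon)\big[H(\theta_1)+H(\theta_2|K)\big]+2\epsilon H(\theta'|K)+\log B.$$
Averaging over the two choices of $\theta'$ and substituting (2) proves the first claim. The second follows from $A_{1/3}=\sqrt3/2$. ∎

Numerically, $\tau(0.1)>0.12$ and $\tau(0.01)>0.188$, and $\tau(p)\to\frac12\log\frac43\approx0.2075$ as $p\to0$. For example, a binary confounder that is switched on in 2% of the domains has entropy below $0.142$. When $p\le0.01$ it cannot reverse the decision, however large its effect on those domains.

Since $-\log A_\epsilon=\epsilon-O(\epsilon^2)$, the choice $\epsilon=\sqrt{I_\to+p}$ also shows that the one-bit bound is stable:
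$$I_\leftarrow\ge1-O\big(\sqrt{I_\to+p}\big).$$

### 4.3 Binary Variables

For binary variables, the forced dependence grows with the diversity of the domains.

**Theorem 3.** *Let $X$ and $Y$ be binary and dependent in every domain. For an absolute constant $c_0$,*
$$2I_\to+I_\leftarrow\ge\tfrac13H(\theta_1)-6\log\big(1+H(\theta_1)\big)-c_0.$$

*Proof.* Here $K$ is equivalent to the ordinary odds ratio. Fix its value $\kappa\ne1$. Identify $\theta_1$ with $r=P(X=1)$, and $\theta_2$ with the affine map $\phi(r)=t_0+(t_1-t_0)r$, where $t_x=P(Y=1|X=x)$. Then $\theta_2'=\phi(r)$.

The point $(t_0,t_1)$ lies on the nondegenerate hyperbola
$$\Gamma:\quad t_1(1-t_0)=\kappa t_0(1-t_1),$$
whose centre $(-1,\kappa)/(\kappa-1)$ is off the diagonal. Let $\chi$ be an invertible affine map of $\mathbb R$ other than the identity. Then $\phi\mapsto\phi\circ\chi$ is an invertible linear map of the $(t_0,t_1)$-plane, other than the identity, that fixes the diagonal pointwise. It must move the centre of $\Gamma$, so it does not preserve $\Gamma$. By Bézout's theorem, at most four pairs $\phi,\tilde\phi\in\Gamma$ satisfy $\tilde\phi=\phi\circ\chi$.

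Let $\mathcal T$ be as in Lemma 2 with $\theta'=\theta_2'$, and let $E$ count the ordered pairs in $\mathcal T$ with equal $\theta_2'$. An equality $\phi(r)=\tilde\phi(\tilde r)$ with $\phi\ne\tilde\phi$ puts the point $(\tilde r,r)$ on the graph of $\phi^{-1}\circ\tilde\phi$. The Szemerédi–Trotter theorem [21] bounds the number of incidences of $m$ points and $n$ lines by $O((mn)^{2/3}+m+n)$. We have at most $a^2$ points and $b^2$ lines, each line arising at most four times. So
$$E=O\big((ab)^{4/3}+a^2+b^2\big).$$

By Lemma 2, one causal and one anticausal module together determine $P$ given $K$. Thus also $E\le ab\min(a,b)$. Use this bound when $a\ge b^2$ or $b\ge a^2$, and the previous one otherwise. Then $E=O((ab)^{4/3})$ in all cases, and Cauchy–Schwarz yields
$$|\mathcal T|\le\sqrt{kE}=O\big((ab)^{2/3}k^{1/2}\big).\tag{7}$$

Write $H_1=H(\theta_1)$, $H_2=H(\theta_2|K)$, $H_i'=H(\theta_i'|K)$ and $H_0=H(P_C|K)=H_1+H_2-I_\to$. The determination property just used gives
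$$H_i'\ge\max(H_1,H_2)-I_\to,\qquad i=1,2.\tag{8}$$
With (2), this implies $I_\to+I_\leftarrow\ge\max(H_2,H_2')-H_1$. We may therefore assume $H_2,H_2'\le2H_1$, since otherwise the theorem is immediate.

Take $f_1,f_2,f_3$ as in the proof of Theorem 2, with $\theta'=\theta_2'$. Let $D_i=\lfloor-\log f_i\rfloor$, evaluated at the realized modules. Given $K$ and $D_i$, the corresponding module has at most $2^{D_i+1}$ possible values. The means of the $D_i$ are at most $H_1,H_2,H_2'$, respectively. A nonnegative integer variable $D$ satisfies $H(D)\le\log(e(1+\mathbb ED))$. Conditioning on $(D_1,D_2,D_3)$ and applying (7) gives
$$H_0\le\tfrac23(H_1+H_2)+\tfrac12H_2'+3\log(1+H_1)+O(1).$$
By (8), we also have $H_1'\ge\frac23H_1+\frac13H_2-I_\to$. Substituting both bounds into $I_\leftarrow\ge H_1'+H_2'-H_0$ completes the proof. ∎

Hence for binary variables, confounding of up to $(\frac19-o(1))H(\theta_1)$ bits is tolerated as $H(\theta_1)\to\infty$.

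## 5 Estimated Modules and Larger Graphs

### 5.1 Comparing Modules at Finite Resolution

With finite samples, a near cancellation looks like an exact one. The bounds survive when nearly equal anticausal modules are merged. Define the distance between two modules of the same kind as the essential supremum of the absolute natural logarithm of their density ratio. Let $N=|\mathcal P|$.

**Theorem 4.** *Suppose $|\ell_P-\ell_Q|\le L$ and $\mathrm{KL}(P\|Q)\ge\delta$ for all distinct $P,Q\in\mathcal P$. For $i=1,2$, let the label $\psi_i$ be a function of $\theta_i'$ such that modules with the same label are within distance $\eta$, and such that $(\theta_i,\psi_i)$ is injective on $\mathcal P$. If $(4N+2L)\eta<\delta$, then Theorems 1 and 2 hold with $I(\psi_1;\psi_2)$ in place of $I_\leftarrow$.*

*Proof.* Join two members of $\mathcal P$ if they share $\theta_2$ or $\psi_1$, and redefine $K$ as the connected component. Then $K$ is a function of $\theta_2$ and of $\psi_1$, so (2) holds for the labels. It remains to prove Lemma 2 for them.

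If $P$ and $Q$ share $\psi_1$, then $\ell_P-\ell_Q$ is within $\eta$ of a function of $y$. Hence $|u_P-u_Q|\le2\eta$ and $|\lambda_P-\lambda_Q|\le4\eta$. Within a component, therefore, $|\lambda_P-\lambda_Q|\le4N\eta$.

Define $w$ as in Lemma 2, using one representative module for each label. The sum of divergences in (5) is at least $m\delta$. We compare it with the sum in (4).

- For $\psi_2$, the $\lambda$ terms contribute at most $4N\eta$ per index. The oscillation of $v_j-v_{\pi j}$ is at most $2L$, and $P_j(Y)$ is within total variation $\eta$ of its representative. Passing to the representative thus costs at most $2L\eta$ per index.
- For $\psi_1$, the $P_j$ share $\theta_2$, so the $\lambda$ and $v$ terms vanish. Replacing $u_j$ and $u_{\pi j}$ by their representatives costs at most $4\eta$ per index.

In both cases (4) holds, and Lemma 1 applies. ∎

This justifies the following procedure.

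**Algorithm 1: Orientation by Shared Information**

1. Estimate the four modules in every domain.
2. For each kind of module, link two domains if their estimates are within $\eta/(2N)$. Label the domains by connected component.
3. Compute the mutual information of the two labels in each direction, and return the direction with the smaller value.

Suppose every estimate is within $\eta/(4N)$ of the truth. Then equal modules receive equal labels, and modules with equal labels are within $\eta$. Assume also that distinct values of each causal module are more than $\eta$ apart, and that distinct distributions sharing $\theta_i$ have values of $\theta_i'$ more than $\eta$ apart. Then the causal labels are exact. If $(4N+2L)\eta<\delta$, Theorem 4 shows that the algorithm is correct whenever $I_\to<\tau(p)$, or $I_\to=0$ and $p<1$.

No separation is required between the anticausal modules of domains that differ in both causal modules. An upper bound on $N$, such as the number of domains, may replace $N$ throughout.

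### 5.2 More Than Two Variables

Theorems 1 and 2 remain true when all four modules are conditioned on further variables $W$. To see this, give $W$ its pooled law in every domain. Under $M$, let $X$ and $Y$ be conditionally independent given $W$, with kernels $\mathbb EP_C(X|W)$ and $\mathbb EP_C(Y|W)$. Read (A1) and (A2) accordingly, and form (1) conditionally on $W$. Now $z_P$ is a function of $W$, and it still cancels in (5) because the law of $W$ is common. The weights $w$ include an integration over $W$, and nothing else changes.

Let every $P_c$ have a positive density that factorizes according to a DAG $G$. For an ordering $\sigma$ of the variables, define
$$T(\sigma)=\sum_iH\big(P_C(V_{\sigma_i}\mid V_{\sigma_1},\dots,V_{\sigma_{i-1}})\big)-H(P_C).$$
This is the total correlation of the modules of $\sigma$. All causal orders give the same value $T_G$, which is zero when the causal modules change independently. Let $p$ now be the largest atom of any causal module.

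**Theorem 5.** *Assume (A1) and (A2) for $(X,Y)$ given $W$ whenever $W$ is an ancestral set, $X\notin W$ has all its parents in $W$, and $Y$ is a proper descendant of $X$. Let $\sigma$ be any ordering that is not a causal order of $G$. Then*
$$2T_G+T(\sigma)\ge3\tau(p).$$
*If $T_G=0$, then $T(\sigma)\ge1-4p$, and $T(\sigma)>0$ when $p<1$. Hence the minimizers of $T$ are exactly the causal orders if $T_G<\tau(p)$, or if $T_G=0$ and every module changes.*

*Proof.* Let $Y$ be the first variable in $\sigma$ that precedes one of its parents, and let $W$ be the set of its predecessors. Then $W$ is ancestral. Among the proper ancestors of $Y$ outside $W$, choose $X$ minimal in $G$. All parents of $X$ lie in $W$.

Now $P_C(X|W)$ is the causal module of $X$, and $P_C(Y|X,W)$ is a function of the causal modules of the variables outside $W\cup\{X\}$. Total correlation is at least the mutual information between one module and all the others. So $I_\to\le T_G$ for this conditional pair.

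Likewise, $P_C(Y|W)$ is a module of $\sigma$, and $P_C(X|Y,W)$ is a function of the later ones. So $I_\leftarrow\le T(\sigma)$. Apply the conditional versions of Theorems 1 and 2. ∎

The assumption holds, for example, in linear Gaussian models in which every variable has a nonzero total effect on each of its descendants in every domain.

## 6 Exact Results on Synthetic Models

### 6.1 Sharpness

Let $X=\mu+E_1$ and $Y=X+\nu+E_2$, where $E_1,E_2$ are independent standard normal variables and $(\mu,\nu)$ depends on the domain. Then
$$Y\sim\mathcal N(\mu+\nu,\,2),\qquad X\mid Y\sim\mathcal N\big(\tfrac12(Y+\mu-\nu),\,\tfrac12\big).$$
So $I_\to=I(\mu;\nu)$ and $I_\leftarrow=I(\mu-\nu;\mu+\nu)$. If $\mu$ and $\nu$ are independent fair bits, then $I_\leftarrow=\frac32+\frac32-2=1$. This is equality in Theorem 1(b).

To let $p$ tend to zero, start from independent $\mu\sim\mathrm{Bin}(m,\frac12)$ and $\nu\sim\mathrm{Bin}(m+1,\frac12)$. Reweight their joint law by $2q$ on even sums and by $2(1-q)$ on odd sums. The marginals are unchanged.

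Let $B_m=\frac12\log(\pi em/2)+o(1)$ be the entropy of $\mathrm{Bin}(m,\frac12)$. Reflection exchanges the two parity classes of $\mathrm{Bin}(2m+1,\frac12)$, so each has conditional entropy $B_{2m+1}-1$. Therefore
$$H(\mu,\nu)=B_m+B_{m+1}-1+H_b(q),\qquad H(\mu\pm\nu)=B_{2m+1}-1+H_b(q).$$
As $m\to\infty$, we obtain
$$I_\to=1-H_b(q),\qquad I_\leftarrow=H_b(q)+o(1).$$

Taking $q=\frac12$ shows that the constant 1 in Theorem 1(a) cannot be raised. Taking $H_b(q)=\frac12$ gives data that either direction explains with $\frac12+o(1)$ bit of confounding. So no method can tolerate a fixed threshold above half a bit.

### 6.2 The Score $\Delta$ Has No Such Gap

At the population level, the score $\Delta_{Y\to X}$ of [1] is the Kullback–Leibler divergence between the pooled conditional of $X$ given $Y$ and the average $\mathbb EP_C(X|Y)$. It vanishes exactly when the two agree.

Let $X,Y\in\{\pm1\}$. Let $s_1,s_2$ be fair signs depending on the domain, with $\Pr(s_1=s_2)=q\in(0,1)$. Within each domain set
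$$\mathbb EX=\frac{s_1}7,\qquad \mathbb E[Y|X]=\frac{s_2+7X}{10}.$$
Bayes' rule gives the anticausal modules:

| Domain | $\mathbb EY$ | $\mathbb E[X\mid Y]$ |
|---|---|---|
| $s_1=s_2$ | $s_1/5$ | $50Y/70$ |
| $s_1\ne s_2$ | $0$ | $s_1/7+48Y/70$ |

The pooled distribution has uniform marginals and correlation $\rho=(48+2q)/70$. Its two regression functions are thus $\rho Y$ and $\rho X$. The average anticausal regression is also $\rho Y$, while the average causal regression is $49X/70$. Hence
$$\Delta_{Y\to X}=0\ \text{ for every }q,\qquad \Delta_{X\to Y}>0\ \text{ for every }q\ne\tfrac12.$$

Suppose that each $s_i$ independently copies a common fair sign $g$ with probability $\zeta$, and otherwise uses a fair sign of its own. Then $q=(1+\zeta^2)/2$. Without confounding, $\Delta$ is tied, although the anticausal modules are dependent as [1] assumes. For every $\zeta\in(0,1)$, however small, $\Delta$ selects the wrong direction. The conjecture on weak confounders therefore fails for $\Delta$ unless a further assumption is added.

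By contrast, $I_\to=1-H_b(q)$ and $I_\leftarrow=H_b(q)$. For the second identity, note that both anticausal modules reveal whether $s_1=s_2$, and given this, one of them is constant. Mutual information thus gives the right direction for all $q\in[0.12,0.88]$.

## 7 Conclusion

Over finitely many domains and without silent changes, dependence of the anticausal modules follows from independence of the causal ones. Its least possible amount tends to one bit as $p\to0$. This gap gives a tolerance to confounding that is uniform over mechanisms, survives estimation, and identifies causal orders.

Three questions remain open. First, we have not found the exact confounding threshold, and have only placed it between $\frac12\log\frac43$ and $\frac12$ bit as $p\to0$. Section 6.1 suggests the stronger inequality $I_\to+I_\leftarrow\ge1-o(1)$, which we have not proved. Second, does the growth in Theorem 3 hold for every fixed finite alphabet? Third, our measure of confounding is informational, so a confounder of tiny amplitude but high entropy can count as strong. Theorem 4 merges only anticausal modules, and a version that also merges causal ones would be needed to cover this case.
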